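# Non-discounted Optimal Policies in Controlled Markov Set-Chains without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** In a controlled Markov set-chain with finitely many states and actions, a policy is evaluated by the interval between its worst and its best Abel limit of rewards. With no condition on the chain structure, we construct a deterministic history-dependent policy whose interval is not dominated, at any initial state, by that of any randomized history-dependent policy. We also show that the supremum of the upper end, subject to a bound on the lower end, is the least solution of one optimality equation. If all transition matrices are primitive, or only unichain, one policy maximizes both ends at once. In the Toymaker's problem it improves the known interval $[-1,1.3]$ to $[-1,17/12]$.

## 1. Introduction

A controlled Markov set-chain is a Markov decision process (MDP) whose transition probabilities may vary, from stage to stage, inside given intervals. Kurano et al. [12] built the model on Hartfiel's Markov set-chains [9]. The value of a policy is an interval, and intervals are compared at both ends.

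Hosaka and Kurano [11] treated the non-discounted case. They assumed that every admissible transition matrix is primitive (their Assumption A). By maximizing first the lower end and then the upper end, they obtained a stationary policy which no other *stationary* policy dominates [11, Theorem 4.1]. Periodic policies were studied in [10] under a contraction condition.

Later work mostly optimizes one end or gives it priority. Tewari and Bartlett [18] carried the optimistic and pessimistic criteria of [7] over to average rewards. For the lower end, stationary optimal policies and multichain optimality equations are available without ergodicity [5][8][20]. For discounted rewards, Pareto optimal pure policies are computed in [17], and worst-case optimal policies are refined in [1]. In games without chance moves, Brenguier et al. [3] use the worst and the cooperative value of a strategy together to study admissibility. There a failure to cooperate is seen at once, whereas in a set-chain it may only be detectable statistically.

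The purpose of this paper is to drop both restrictions of [11], namely primitivity and the comparison with stationary policies only. For every finite model we determine the whole trade-off between the two ends (Theorem 3.1) and construct a policy which no policy dominates (Theorem 4.1). Under a condition weaker than Assumption A we obtain a policy at least as good as every other one (Corollary 4.1). To our knowledge these results are new. Our optimal policy uses memory and, in the general case, gives priority to the upper end. Examples show that neither feature can be avoided.

Some of the tools are borrowed. Promised values as state variables come from repeated games [2], and a fixed-point description of Pareto sets in stochastic games is given in [6]. Testing realized rewards and falling back on a safe strategy goes back to Radner [15][16]; related constructions appear in [4][19]. Priority for the cooperative value is also the route to existence in [3]. The main new steps are Lemmas 3.2 and 4.3, which limit what an arbitrary policy can achieve.

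We now formulate the model. The state space $S$ and the action set $A$ are finite. After an affine change, the rewards satisfy $0\le r(i,a)\le1$. For each $(i,a)$, let $\boldsymbol q(i,a)\neq\emptyset$ be the set of probability vectors on $S$ lying between two given vectors. We use only the fact that $\boldsymbol q(i,a)$ is a polytope. For a probability vector $p$ we write $py=\sum_jp_jy_j$, and we also write $y(j)$ for $y_j$.

A *policy* $\pi$ assigns a distribution on $A$ to each history $H_t=(X_0,a_0,\dots,X_t)$. A *scenario* $\sigma$ assigns to each $(H_t,a_t)$ an element of $\boldsymbol q(X_t,a_t)$, from which $X_{t+1}$ is drawn. Put $r_t=r(X_t,a_t)$ and, for $0<\beta<1$,

$$L_\beta(i,\pi)=\inf_\sigma E_i^{\pi,\sigma}\sum_{t\ge0}(1-\beta)\beta^tr_t,\qquad U_\beta(i,\pi)=\sup_\sigma E_i^{\pi,\sigma}\sum_{t\ge0}(1-\beta)\beta^tr_t .$$

Let $\pi^{ia}$ be the continuation of $\pi$ after the first state and action $(i,a)$. Then

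$$L_\beta(i,\pi)=\sum_a\pi(a|i)\Big\{(1-\beta)r(i,a)+\beta\min_{q\in\boldsymbol q(i,a)}\sum_jq_jL_\beta(j,\pi^{ia})\Big\},\tag{1.1}$$

and the same holds for $U_\beta$ with a maximum. Choosing an extremal vertex after every history gives scenarios which attain $L_\beta$ and $U_\beta$. For the policies $(f_1,f_2,\dots)$ of [11], the interval $[L_\beta,U_\beta]$ is $(1-\beta)$ times the discounted interval $\phi_\beta(\pi)$ defined there.

Let $L(i,\pi)$ and $U(i,\pi)$ be the upper limits of $L_\beta(i,\pi)$ and $U_\beta(i,\pi)$ as $\beta\to1^-$, and put $\phi(i,\pi)=[L(i,\pi),U(i,\pi)]$. We write $[x,y]\ge[x',y']$ if $x\ge x'$ and $y\ge y'$. We write $>$, and say that the first interval dominates the second, if in addition they differ.

**Definition** *Let $\pi^*$ be a policy for which $L_\beta(i,\pi^*)$ and $U_\beta(i,\pi^*)$ converge for every $i$. It is* non-discounted optimal *if there are no state $i$ and policy $\pi$ with $\phi(i,\pi)>\phi(i,\pi^*)$. It is* greatest *if $\phi(i,\pi^*)\ge\phi(i,\pi)$ for all $i$ and $\pi$.*

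Thus an optimal policy must have true limits, while its competitors are credited with their upper limits.

Section 2 collects standard facts. In Section 3 we determine the asymptotic trade-off between $L_\beta$ and $U_\beta$. In Section 4 we construct the optimal policy and return to the Toymaker's problem.

## 2. Preliminaries

Throughout, $c$ denotes positive constants which depend only on the model. Put $R_T=E_i^{\pi,\sigma}\sum_{t<T}r_t$. We say that $\pi$ *guarantees* $x$ from $i$ if $R_T\ge Tx-o(T)$ uniformly in $\sigma$. We say that it *permits* $y$ from $i$ if $\liminf R_T/T\ge y$ for some $\sigma$. Since

$$E\sum_{t\ge0}(1-\beta)\beta^tr_t=(1-\beta)^2\sum_{T\ge1}\beta^{T-1}R_T,\tag{2.1}$$

these properties imply $\liminf L_\beta\ge x$ and $\liminf U_\beta\ge y$, respectively. The *gain* of a Markov chain with rewards is its long-run expected average reward.

**Lemma 2.1** ([13], [14, Chapter 9]) *Consider a finite zero-sum stochastic game in which, at each stage, the minimizer acts after seeing the action of the maximizer. Some pair of deterministic stationary strategies is optimal for all $\beta$ close to $1$. The normalized discounted values converge to the gain vector $V$ of this pair. From state $i$, the maximizer's strategy earns in expectation at least $TV_i-c$ in $T$ stages, against every strategy.*

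The last assertion follows from the multichain optimality equations of the MDP obtained by fixing the maximizer's strategy.

Choosing $q\in\boldsymbol q(i,a)$ amounts to randomizing over the vertices. Let a minimizer choose the vertex. Lemma 2.1 then gives a vector $v$ and a stationary policy $f_0$ with

$$L(i,\pi)\le v_i\ \text{ for all }\pi,\qquad v_i=\max_a\min_{q\in\boldsymbol q(i,a)}qv,\tag{2.2}$$

$$R_T\ge Tv_i-c\quad\text{under }f_0\text{ and every scenario}.\tag{2.3}$$

If the maximizer chooses the vertex instead, we get a vector $u\ge v$ with

$$\lim_{\beta\to1^-}\sup_\pi U_\beta(i,\pi)=u_i,\qquad u_i=\max_a\max_{p\in\boldsymbol q(i,a)}pu.\tag{2.4}$$

Moreover $u$ is the gain vector of a stationary policy $f_1$ together with an admissible matrix $P_1$.

A *move* at $i$ is a triple $m=(i,a,p)$, where $p$ is a vertex of $\boldsymbol q(i,a)$. Let $\rho$ be the least positive coordinate of any vertex. A *cycle* $C$ is a set of moves at distinct states whose vectors form an irreducible stochastic matrix on these states. Its gain is denoted by $g(C)$. There are finitely many moves and cycles.

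**Lemma 2.2** *Let $b$ be a real function on a set $\mathcal M$ of moves, with nonpositive stationary mean on every cycle contained in $\mathcal M$. Then there is a vector $h$ such that $b(m)+ph-h_i\le0$ for all $m=(i,a,p)\in\mathcal M$.*

**Proof.** Otherwise Farkas' lemma gives weights $\mu\ge0$ on $\mathcal M$ with $\sum\mu(m)b(m)>0$ such that, for each $j$, the weight of the moves at $j$ equals $\sum_m\mu(m)p_j$. The states which carry weight are closed under the moves of positive weight, so these moves contain a cycle. Subtract the largest possible multiple of its stationary distribution from $\mu$, and repeat. This writes $\mu$ as a nonnegative combination of stationary distributions of cycles, a contradiction. □

**Lemma 2.3** *Let $(X_t)$ be a finite Markov chain with substochastic matrix $P$ and killing time $\zeta\le\infty$. Suppose that $b$ has stationary mean zero on each recurrent class. Then, with $c$ depending only on $P$ and $b$,*

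$$\Pr\Big(\sum_{s<t\wedge\zeta}b(X_s)<-y\Big)\le c\,e^{-y^2/(ct)}\qquad(t\ge1,\ y\ge0).$$

**Proof.** The equation $b=h-Ph$ can be solved on each recurrent class, and then on the remaining states, where $I-P$ is invertible. The process $\sum_{s<t\wedge\zeta}b(X_s)+h(X_t)1_{\{t<\zeta\}}$ is a martingale with bounded increments. Apply Azuma's inequality. □

## 3. Asymptotic Properties of $\phi_\beta(\pi)$

On $\Omega=\{(i,x)\mid i\in S,\ 0\le x\le v_i\}$ define the trade-off function

$$W(i,x)=\sup\{U(i,\pi)\mid L(i,\pi)\ge x\}.$$

In this section we derive an optimality equation for $W$.

Think of the vector $p$ in a move as the transition law hoped for. A transition to a state $j$ with $p_j=0$ refutes this hope, and $v_j$ can then be secured by $f_0$. Accordingly, for $m=(i,a,p)$ and a vector $y$, let

$$J(m,y)=\min_{q\in\boldsymbol q(i,a)}\Big\{\sum_{j:\,p_j>0}q_jy_j+\sum_{j:\,p_j=0}q_jv_j\Big\}.$$

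We say that $m$ *secures* $y$ if $J(m,y)\ge y_i$.

**Lemma 3.1** *Choose one move at each state of $S'\subset S$, so that their vectors form a stochastic matrix $P$ on $S'$, with gain vector $g$. Suppose that these moves secure a vector $y$ with $y\le v$ and $y\le g$ on $S'$. Then for each $M\ge0$ there is a deterministic policy $\pi_M$ which, from each $i\in S'$, satisfies*

$$R_T\ge Ty_i-T^{2/3}-M-c\quad\text{for all }T\text{ and }\sigma,\tag{3.1}$$

*and permits $g_i-\varepsilon(M)$. Here $\varepsilon(M)\downarrow0$ as $M\to\infty$.*

**Proof.** Use the actions of the chosen moves until the first time $t=\zeta$ at which either the last transition had probability zero under $P$, or

$$\sum_{s<t}\big(r_s-g(X_s)\big)<-t^{2/3}-M.$$

From then on use $f_0$. Put $Y_t=y(X_t)$ for $t<\zeta$ and $Y_t=v(X_\zeta)$ for $t\ge\zeta$. Since the moves secure $y$ and $y\le v$, the process $Y$ is a submartingale under every scenario.

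The stopping rule and $y\le g$ give $\sum_{t<T\wedge\zeta}(r_t-Y_t)\ge-T^{2/3}-M-1$. By (2.3), the sum of $r_t-Y_t$ over $\zeta\le t<T$ has expectation at least $-c$. As $EY_t\ge y_i$, (3.1) follows.

Under the scenario which follows $P$, Lemma 2.3 gives

$$\Pr(\zeta<\infty)\le\varepsilon(M):=c\sum_{t\ge1}e^{-(t^{2/3}+M)^2/(ct)},$$

which tends to $0$ by dominated convergence. Until $\zeta$ the process coincides with the chain $P$, so $\pi_M$ permits $g_i-\varepsilon(M)$. □

For $m=(i,a,p)$ let $Z=\{j\mid p_j=0\}$. Let $\kappa(m)$ be the minimum of $v_i$ and of the ratios

$$\sum_{j\in Z}q_jv_j\Big/\sum_{j\in Z}q_j,\tag{3.2}$$

taken over the vertices $q$ of $\boldsymbol q(i,a)$ for which the denominator is positive. Then $m$ secures every constant vector whose value is at most $\kappa(m)$. For a cycle put $\kappa(C)=\min_{m\in C}\kappa(m)$. Define on $\Omega$

$$G(i,x)=v_i+\max_C\lambda_C(i,x)\big(g(C)-v_i\big)^+,\qquad 
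\lambda_C(i,x)=\begin{cases}1,&x\le\kappa(C),\\[2pt] \dfrac{v_i-x}{v_i-\kappa(C)},&x>\kappa(C).\end{cases}$$

The maximum is over the cycles through $i$, and is $0$ if there are none. The function $G$ is nonincreasing and Lipschitz in $x$, and

$$G(i,x)\ge g(C)\quad\text{if }C\text{ passes through }i\text{ and }x\le\kappa(C).\tag{3.3}$$

For $F:\Omega\to[0,1]$ let

$$\mathcal TF(i,x)=\sup\sum_a\alpha_a\max_{p\in\boldsymbol q(i,a)}\sum_jp_jF(j,x_{aj}),$$

where the supremum is over distributions $\alpha$ on $A$ and numbers $x_{aj}\in[0,v_j]$ such that

$$\sum_a\alpha_a\min_{q\in\boldsymbol q(i,a)}\sum_jq_jx_{aj}\ge x.\tag{3.4}$$

By (2.2) such a choice exists. The optimality equation is

$$F=\max\{G,\mathcal TF\}.\tag{3.5}$$

Put $W_0=G$ and $W_{N+1}=\max\{G,\mathcal TW_N\}$. The operator $\mathcal T$ is monotone and commutes with increasing limits. Hence $W_N$ increases to the least solution $W_\infty$ of (3.5), which is nonincreasing in $x$.

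**Lemma 3.2** *For all $i$, $\pi$ and $\beta$,*

$$U_\beta(i,\pi)\le W_\infty\big(i,L(i,\pi)\big)+c(1-\beta)^{1/6}.$$

**Proof.** Fix a scenario which always chooses a vertex, denoted by $p_t$, and put $m_t=(X_t,a_t,p_t)$. By (2.1) it suffices to prove

$$R_T\le TW_\infty\big(i,L(i,\pi)\big)+cT^{5/6}.\tag{3.6}$$

Let $x_t$ be the value of $L$ at $X_t$ for the continuation of $\pi$ after $H_t$. Let $x_t(a,j)\le v_j$ be the same quantity for the history $(H_t,a,j)$. Upper limits in (1.1) show that $\pi(\cdot|H_t)$ and the $x_t(a,j)$ satisfy (3.4) at $(X_t,x_t)$. Therefore $W_\infty(X_t,x_t)$ is a supermartingale, and

$$E\,G(X_t,x_t)\le W_\infty(i,x_0).\tag{3.7}$$

Put $x_t'=\min_{q\in\boldsymbol q(X_t,a_t)}\sum_jq_jx_t(a_t,j)$. The sequence $x_0,x_0',x_1,x_1',\dots$ is a submartingale with values in $[0,1]$, so its squared increments have expected sum at most $1$. Let

$$e_t=\max_{j:\,p_t(j)>0}|x_t(a_t,j)-x_t'|,\qquad d_t=|x_t'-x_t|+e_t.$$

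Then $|x_{t+1}-x_t|\le d_t$, and $\rho e_t^2\le E[(x_{t+1}-x_t')^2\mid H_t,a_t]$. Hence $\sum_tEd_t^2\le2/\rho$ and

$$E\sum_{t<T}d_t\le c\sqrt T.\tag{3.8}$$

We claim that

$$x_t\le\kappa(m_t)+d_t/\rho.\tag{3.9}$$

This is clear if $\kappa(m_t)=v(X_t)$. Otherwise $\kappa(m_t)$ is a ratio (3.2) whose denominator $\delta$ is at least $\rho$. Using that vertex in the definition of $x'_t$ gives $x_t'\le\delta\kappa(m_t)+(1-\delta)(x_t'+e_t)$. So $x'_t\le\kappa(m_t)+e_t/\rho$, and (3.9) follows.

For $\ell\ge0$ let $\Gamma_\ell(j)$ be the largest gain of a cycle $C$ through $j$ with $\kappa(C)\ge\ell$, or $0$ if there is none. Lemma 2.2 gives vectors $h_\ell$ such that

$$r(j,a)+ph_\ell-h_\ell(j)\le\Gamma_\ell(j)\quad\text{for all moves }m=(j,a,p)\text{ with }\kappa(m)\ge\ell.\tag{3.10}$$

Only finitely many such systems occur, so we may take $\|h_\ell\|_\infty\le c$.

Fix $\eta>0$ and an integer $B$. Divide the first $T$ stages into consecutive blocks of length $B$, the last possibly shorter. For a block which starts at time $s$, put $\ell=(x_s-\eta)^+$. Call the block *quiet* if the sum of its $d_t$ is at most $\rho\eta$.

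In a quiet block we have $x_t\le\ell+2\eta$, and $\kappa(m_t)\ge\ell$ by (3.9). By (3.3),

$$\Gamma_\ell(X_t)\le G\big(X_t,\min\{\ell,x_t\}\big)\le G(X_t,x_t)+c\eta.$$

So by (3.10), in every block,

$$r_t-G(X_t,x_t)+p_th_\ell-h_\ell(X_t)\le c\eta+c\,1_{\{\text{the block is not quiet}\}}.$$

Since $\ell$ is known at time $s$, the expectations of the terms in $h_\ell$ telescope over the block. By (3.8), the expected number of blocks which are not quiet is at most $c\sqrt T/\eta$. Therefore

$$E\sum_{t<T}\big(r_t-G(X_t,x_t)\big)\le c\big(1+T/B+\eta T+B\sqrt T/\eta\big).$$

Take $B=\lceil T^{1/6}\rceil$ and $\eta=T^{-1/6}$. With (3.7), this gives (3.6). □

**Theorem 3.1** *In every finite controlled Markov set-chain, $W$ is the least solution of* (3.5)*, and $W_N\uparrow W$. For each $(i,x)\in\Omega$ and $\epsilon>0$, some policy guarantees $x$ and permits $W(i,x)-\epsilon$ from $i$.*

**Proof.** Lemma 3.2 and the monotonicity of $W_\infty$ give $W\le W_\infty$. It remains to show, by induction on $N$, that some policy guarantees $x$ and permits $W_N(i,x)-\epsilon$.

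Let $N=0$. If $G(i,x)=v_i$, use $f_0$. Otherwise let $C$ attain the maximum in $G$, so that $g(C)>v_i\ge\kappa(C)$. Apply Lemma 3.1 to $C$ and the constant vector $\kappa(C)$. Follow $\pi_M$ with probability $\lambda=\lambda_C(i,x)$, and $f_0$ otherwise. Conditioning this initial lottery on the history turns it into a policy with the same law under every scenario. This policy guarantees $\lambda\kappa(C)+(1-\lambda)v_i\ge x$. It permits $\lambda g(C)+(1-\lambda)v_i-\varepsilon(M)=G(i,x)-\varepsilon(M)$.

For the inductive step take $\alpha$ and $(x_{aj})$ satisfying (3.4). Draw $a$ from $\alpha$. On reaching $j$, follow a policy which guarantees $x_{aj}$ and permits $W_N(j,x_{aj})-\epsilon/2$. The resulting policy guarantees $x$. For a suitable choice of $\alpha$ and $(x_{aj})$ it permits $\mathcal TW_N(i,x)-\epsilon$. □

**Remark** The graph of $W(i,\cdot)$ can have infinitely many corners. Take a state $1$ and three absorbing states with rewards $0$, $1/2$ and $1$. At state $1$, one action leads to the reward $1/2$. The other leads to the reward $0$ with probability in $[0,1/2]$, leads to the reward $1$ with probability in $[0,3/4]$, and otherwise stays. A policy amounts to the law of the number $N\le\infty$ of tries allowed for the latter action, and

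$$\phi(1,\pi)=\big[E\,2^{-N-1},\ 1-\tfrac12E\,4^{-N}\big].$$

So $W(1,\cdot)$ is the polygon with corners $(x,1-2x^2)$, $x=1/2,1/4,1/8,\dots$.

## 4. Non-discounted Optimal Policies

The supremum in $W$ need not be attained, so Theorem 3.1 does not by itself give an optimal policy. Nor can we maximize the lower end first, as was done in [11].

**Example 4.1** States $1,2,3$ have rewards $1,0,1/2$, and state $3$ is absorbing. At states $1$ and $2$, action $1$ leads to state $1$ with probability in $[1/4,3/4]$ and otherwise to state $2$. Action $2$ leads to state $3$. Here $v_1=1/2$ and $u_1=3/4$, and Theorem 3.1 gives $W(1,1/2)=3/4$.

If a policy uses action $2$ with positive probability, then it is absorbed by some fixed time with a probability bounded below over all scenarios. Hence $U(1,\pi)<3/4$, and the policy is dominated. The only undominated interval at state $1$ is therefore $[1/4,3/4]$. In particular no optimal policy attains $v_1$.

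We therefore start from the upper end. Call $\pi$ *tight* at $i$ if $U(i,\pi)=u_i$. The policy $f_1$ is tight at every state. Define

$$w_i=\sup\{L(i,\pi)\mid\pi\text{ is tight at }i\},$$

$$z_i=\inf_{0<\epsilon<1}\ \sup\{L(i,\pi)\mid U_\beta(i,\pi)\ge u_i-\epsilon\text{ for some }\beta\in(1-\epsilon,1)\}.$$

Then $0\le w\le z\le v\le u$. In Example 4.1, $w_1=1/4$ and $z_1=1/2$. Our aim is to show that $w$ is always attained.

A move $(i,a,p)$ is *conserving* if $pu=u_i$. On a cycle of conserving moves, $u$ is constant and at least the gain of the cycle. The cycle is *full* if equality holds.

**Lemma 4.1** *Let $\pi$ be tight at $i$ and let $\pi(a|i)>0$. Then the policy $\pi|a$, which takes $a$ and then follows $\pi^{ia}$, is tight at $i$. Moreover there is a conserving move $(i,a,p)$ such that $\pi^{ia}$ is tight at every $j$ with $p_j>0$.*

**Proof.** Upper limits in the recursion for $U_\beta$ give $u_i\le\sum_a\pi(a|i)U(i,\pi|a)$ and

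$$U(i,\pi|a)\le\max_p\sum_jp_jU(j,\pi^{ia})\le\max_ppu\le u_i,$$

where $p$ runs over the finitely many vertices of $\boldsymbol q(i,a)$. So equality holds throughout when $\pi(a|i)>0$. Take a vertex attaining the first maximum. □

The next lemma provides a way to protect the lower end.

**Lemma 4.2** *One can choose at each state a conserving move which secures $w$, with the following property. Use the actions of these moves, and let $\zeta$ be the first time at which the last transition had probability zero under the vector of its move. Then for all $i$, $T$ and $\sigma$,*

$$E_i\Big[\sum_{t<T\wedge\zeta}r_t+(T-\zeta)^+v(X_\zeta)\Big]\ge Tw_i-c.\tag{4.1}$$

**Proof.** Consider the following game. At state $i$ the maximizer chooses a conserving move $(i,a,p)$. The minimizer may stop, and then this stage and all later ones pay $w_i$. Otherwise the minimizer chooses a vertex $q$ of $\boldsymbol q(i,a)$, the stage pays $r(i,a)$, and the next state $j$ is drawn from $q$. If $p_j=0$, all later stages pay $v_j$. Let $V_\beta$ be the normalized value and $V$ its limit. Clearly $V\le w$.

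Let $\pi$ be tight at $i$. Together with the moves from Lemma 4.1, it defines a strategy of the maximizer under which every continuation of $\pi$ is tight until absorption. Play it against the minimizer's stationary strategy from Lemma 2.1. Let $\theta$ be the first stage paid at an absorbing rate, and let $Y$ be this rate. Let $\pi'$ be the continuation of $\pi$ at stage $\theta$, conditioned on the action already drawn if the minimizer stopped. By Lemma 4.1 and (2.2), $L(X_\theta,\pi')\le Y$.

Consider the scenario which follows the minimizer before $\theta$ and is worst for $\beta$ from then on. For $\beta$ close to $1$ it shows that

$$L_\beta(i,\pi)\le V_\beta(i)+E\big[\beta^\theta\big(L_\beta(X_\theta,\pi')-Y\big);\ \theta<\infty\big].$$

The law of the play up to absorption does not depend on $\beta$. So the reverse Fatou lemma gives $L(i,\pi)\le V_i$. Hence $V=w$.

Now choose the maximizer's stationary strategy from Lemma 2.1. Its guarantee against a minimizer who never stops is (4.1). Its move $m=(i,a,p)$ satisfies $V_\beta(i)\le(1-\beta)r(i,a)+\beta J(m,V_\beta)$ for $\beta$ close to $1$. In the limit, $m$ secures $w$. □

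We call the moves of Lemma 4.2 *cautious*. We next look for a way to reach the upper end without giving up $w$.

A *gate* at $i$ is a pair of conserving moves $(i,a,p)$, $(i,a,p')$ with the same action, such that $p_j=0<p'_j$ for some $j$. The gate is *safe* if

$$\min_{q\in\boldsymbol q(i,a)}\Big\{\sum_{p_j>0}q_jw_j+\sum_{p_j=0<p'_j}q_jz_j+\sum_{p_j=p'_j=0}q_jv_j\Big\}\ge w_i.\tag{4.2}$$

The point of a gate is that a favourable scenario can use $p$ for as long as it likes before using $p'$. After a late transition outside the support of $p$, the policy need only be nearly tight.

A state is *reachable* from $i$ by a set of moves if a path, possibly of length zero, leads to it along transitions of positive probability under these moves.

**Lemma 4.3** *For every initial state the following hold.*

(i) *The conserving moves which secure $z$ contain a full cycle which is reachable by these moves.*

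(ii) *The conserving moves which secure $w$ contain a full cycle which is reachable by these moves, or a state with a safe gate is reachable by them.*

**Proof.** We prove both parts together. In (i), let $y=z$ and let $\Pi_i$ be the set of all policies. In (ii), let $y=w$ and let $\Pi_i$ be the set of policies tight at $i$.

Suppose that the set $D$ of states at which the assertion fails is nonempty, and put $\xi=\max_{i\in D}y_i$. Let $\mathcal M$ be the set of conserving moves at states of $D$ which secure $y$. These moves do not leave $D$ and contain no full cycle. By Lemma 2.2 there are $\gamma\in(0,1]$ and $h$ such that

$$r(i,a)-u_i+ph-h_i\le-\gamma\qquad\text{for }(i,a,p)\in\mathcal M.\tag{4.3}$$

After decreasing $\gamma$, we may also assume the following:

- $pu\le u_i-\gamma$ for every move $(i,a,p)$ which is not conserving;
- $J(m,y)\le y_i-3\gamma$ for every conserving move $m\notin\mathcal M$ at $i\in D$;
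- in (ii), the left side of (4.2) is at most $w_i-3\gamma$ for every gate at $i\in D$.

By the definition of $z$, there is $\epsilon\in(0,1)$ such that for all $j$ and $\pi$,

$$\beta>1-\epsilon\ \text{ and }\ U_\beta(j,\pi)\ge u_j-\epsilon\quad\Longrightarrow\quad L(j,\pi)\le z_j+\gamma.\tag{4.4}$$

Put $\Lambda=3/\min\{\gamma,\rho\epsilon\}$ and

$$F_\beta(i)=\sup_{\pi\in\Pi_i}\big\{L(i,\pi)+\Lambda\big(U_\beta(i,\pi)-u_i\big)\big\}\qquad(i\in D).$$

The definitions of $z$ and $w$ give

$$\limsup_{\beta\to1^-}F_\beta(i)\ge y_i.\tag{4.5}$$

We shall contradict (4.5). Below, $\beta>1-\epsilon$, and $o(1)$ refers to $\beta\to1^-$ and is uniform in the policy.

Fix $i\in D$, $\pi\in\Pi_i$ and an action $a$ with $\pi(a|i)>0$. Put $x_j=L(j,\pi^{ia})$ and $\bar x_j=U_\beta(j,\pi^{ia})$. Let $p'$ be a vertex of $\boldsymbol q(i,a)$ maximizing $p'\bar x$, and let $m'=(i,a,p')$. By (1.1), the expression maximized in $F_\beta(i)$ is at most the $\pi(\cdot|i)$-average of

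$$\Phi_a=\min_{q\in\boldsymbol q(i,a)}qx+\Lambda\big((1-\beta)r(i,a)+\beta p'\bar x-u_i\big).$$

By (2.4), $\bar x_j\le u_j+o(1)$ for all $j$, so the second term is at most $o(1)$. There are three cases.

*Case 1: $m'$ is not conserving, or $\bar x_j<u_j-\epsilon$ for some $j$ with $p'_j>0$.* Then $p'\bar x\le u_i-\min\{\gamma,\rho\epsilon\}+o(1)$. Hence $\Phi_a\le-2+o(1)\le\xi-2\gamma+o(1)$.

*Case 2: $m'\in\mathcal M$, and $\pi^{ia}\in\Pi_j$ whenever $p'_j>0$.* Since $\min_qqx\le p'x\le1-\beta+\beta p'x$, we get

$$\Phi_a\le(1-\beta)\big\{1+\Lambda(r(i,a)-u_i)\big\}+\beta p'F_\beta.\tag{4.6}$$

*Case 3: neither of the above.* Now $m'$ is conserving, and (4.4) gives $x_j\le z_j+\gamma$ whenever $p_j'>0$. Also $x\le v$.

In (i), we must have $m'\notin\mathcal M$, so $\min_qqx\le J(m',z)+\gamma\le z_i-2\gamma$.

In (ii), suppose first that $\pi^{ia}$ is tight on the support of $p'$. Then $m'\notin\mathcal M$, so $\min_qqx\le J(m',w)\le w_i-3\gamma$. Otherwise take $p$ from Lemma 4.1. Its support does not contain that of $p'$, so $(i,a,p)$ and $m'$ form a gate. Since $x\le w$ on the support of $p$, the bound on the left side of (4.2) gives $\min_qqx\le w_i-2\gamma$.

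Thus $\Phi_a\le\xi-2\gamma+o(1)$ throughout Case 3.

It follows that $F_\beta(i)$ is at most the maximum of $\xi-2\gamma+o(1)$ and of the right sides of (4.6) for the moves of $\mathcal M$ at $i$. Apply this at a state $i$ attaining

$$K_\beta=\max_{i\in D}\{F_\beta(i)-(1-\beta)\Lambda h_i\}.$$

Either $K_\beta\le\xi-2\gamma+o(1)$, or for some $(i,a,p')\in\mathcal M$,

$$K_\beta\le(1-\beta)\big\{1+\Lambda\big(r(i,a)-u_i+\beta p'h-h_i\big)\big\}+\beta K_\beta.$$

In the latter case (4.3) gives $K_\beta\le1-\Lambda\gamma+o(1)\le-2+o(1)$. Hence $\limsup F_\beta(i)\le\xi-2\gamma$ for all $i\in D$. This contradicts (4.5) at a state with $y_i=\xi$. □

We turn Lemma 4.3(ii) into a stationary rule, called the *trial* rule. Enumerate the full cycles whose moves secure $w$.

- At a state with a safe gate, select such a gate.
- At any other state on one of the cycles, select the move of the first cycle through it.
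- At each remaining state, select a conserving move which secures $w$ and begins a shortest path, by such moves, to the states already treated.

For an ordinary move, whether trial or cautious, put $p'=p$. The trial rule defines the substochastic matrix

$$P_{ij}=p'_j1_{\{p_j>0\}},\quad\text{where }p,p'\text{ are the vectors selected at }i.\tag{4.7}$$

A recurrent class of $P$ contains no gate, because the row of a gate has sum less than $1$. Being closed, the class meets one of the enumerated cycles. It uses the moves of the first cycle it meets at all common states, and so it coincides with that cycle. Thus *every recurrent class of $P$ is a full cycle*.

The same selection without gates, applied to Lemma 4.3(i), gives conserving moves which secure $z$ and whose recurrent classes are full cycles. Their gain vector is therefore $u$. By Lemma 3.1 there are deterministic policies $\pi_M$ such that, from every state $j$,

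$$R_T\ge Tz_j-T^{2/3}-M-c\ \text{ for all }T,\sigma,\qquad\pi_M\text{ permits }u_j-\varepsilon(M).\tag{4.8}$$

We now define the policy $\pi^*$. Divide time into consecutive blocks, the $k$th of length $k$. In each block use the actions of either the cautious moves or the trial rule. Do so until the first time $\zeta$ at which a state $j$ is entered with $p_j=0$, where $p,p'$ are the vectors selected at the preceding stage.

1. Block $k$ is a trial if $k$ is a perfect square, or if block $k-1$ was a trial which did not fail. Otherwise it is cautious.
2. A trial block $k$ *fails* if the sum of $r_t-u(X_t)$ over its stages $t<\zeta$ is less than $-k^{2/3}$.
3. From time $\zeta$ on, follow $\pi_M$ with $M=\zeta^{2/3}$ if $p'_j>0$, and follow $f_0$ if $p'_j=0$.

**Theorem 4.1** *In every finite controlled Markov set-chain, the deterministic policy $\pi^*$ is non-discounted optimal among all randomized history-dependent policies, and $\phi(i,\pi^*)=[w_i,u_i]$ for all $i\in S$. Moreover $R_T\ge Tw_i-cT^{5/6}$ under $\pi^*$ and every scenario.*

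**Proof.** We first treat the lower end. Fix a scenario. Put $Y_t=w(X_t)$ for $t<\zeta$. For $t\ge\zeta$, put $Y_t=z(X_\zeta)$ if rule 3 chooses $\pi_M$, and $Y_t=v(X_\zeta)$ if it chooses $f_0$. The selected ordinary moves secure $w$ and the selected gates are safe, so $Y$ is a submartingale. Hence $EY_t\ge w_i$.

Let $\tilde r_t=r_t$ for $t<\zeta$ and $\tilde r_t=Y_t$ for $t\ge\zeta$. By (2.3) and (4.8),

$$R_T\ge E\sum_{t<T}\tilde r_t-cT^{2/3}.\tag{4.9}$$

Let block $k$ start at time $s$, and let $\Sigma_k$ be the sum of $\tilde r_t$ over it.

- If $\zeta\le s$, then $\Sigma_k=kY_s$, and we count the block as not failing.
- If $s<\zeta$ and the block is cautious, then $E[\Sigma_k\mid H_s]\ge kY_s-c$ by (4.1).
- If $s<\zeta$ and the block is a trial, then the sum of $\tilde r_t-Y_t$ over it is at least $-k$. Since $w\le u$, this sum is at least $-k^{2/3}$ unless the block fails.

Combining these cases gives

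$$E\Sigma_k\ge kw_i-c-k^{2/3}-k\Pr(\text{block }k\text{ fails}).$$

After a failure, no trial occurs before the next perfect square. So at most $\sqrt K$ of the first $K$ blocks fail. The first $T$ stages consist of $K\le\sqrt{2T}$ complete blocks and at most $K$ further stages. With (4.9) we obtain

$$R_T\ge Tw_i-c\big(K^{5/3}+K^{3/2}+T^{2/3}\big)\ge Tw_i-cT^{5/6}.$$

In particular $\liminf L_\beta(i,\pi^*)\ge w_i$.

We next treat the upper end. Fix $N$. Consider the scenario which uses the selected vector $p$ at times $t<N$, and the selected vector $p'$ at times $N\le t<\zeta$. Then $\zeta>N$, and if $\zeta<\infty$, rule 3 chooses $\pi_M$. From $\zeta$ on, let the scenario be one for which $\pi_M$ yields the value permitted in (4.8).

All vectors used before $\zeta$ belong to conserving moves. So $u(X_{t\wedge\zeta})$ is a bounded martingale, and its limit $u_\infty$ has mean $u_i$.

During a trial block $k$ which starts after $N$, the process killed at $\zeta$ is the chain (4.7). The function $r-u$ has stationary mean zero on its recurrent classes. By Lemma 2.3, the block fails with probability at most $ce^{-k^{1/3}/c}$. By the Borel–Cantelli lemma, almost surely only finitely many blocks fail. On $\{\zeta=\infty\}$, rule 1 then makes all sufficiently late blocks trials which do not fail, and so

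$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t\ge u_\infty.$$

Given a history which ends at a finite $\zeta$, the expected average reward has lower limit at least $u(X_\zeta)-\varepsilon(\zeta^{2/3})\ge u_\infty-\varepsilon(N^{2/3})$. By Fatou's lemma, $\pi^*$ permits $u_i-\varepsilon(N^{2/3})$. Since $N$ is arbitrary, (2.4) gives $U_\beta(i,\pi^*)\to u_i$.

Thus $\pi^*$ is tight at $i$. Hence $L(i,\pi^*)\le w_i$, and so $L_\beta(i,\pi^*)\to w_i$. Finally, suppose that $\phi(i,\pi)\ge[w_i,u_i]$. Then $\pi$ is tight at $i$, so $L(i,\pi)\le w_i$ and the two intervals are equal. □

In the setting of [11], the two ends do not conflict at all.

**Corollary 4.1** *If $v$ and $u$ are constant vectors, there is a deterministic greatest policy, and its interval is $[v_i,u_i]$. This holds whenever every admissible transition matrix of every stationary policy has a single recurrent class, and in particular under Assumption A of* [11].

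**Proof.** Use rules 1 and 2 with $\zeta=\infty$, taking $f_0$ in the cautious blocks and $f_1$ in the trials. The first part of the preceding proof applies with $Y_t=v_i$ and with (2.3) in place of (4.1). So the policy guarantees $v_i$.

Every recurrent class of $P_1$ has gain $u_i$. Under a scenario which follows $P_1$ in the trials, the Borel–Cantelli argument therefore shows that the policy permits $u_i$. By (2.2) and (2.4) the policy is greatest.

By Lemma 2.1, each of $v$ and $u$ is the gain vector of a stationary policy with an admissible matrix. Such a vector is constant if the matrix has a single recurrent class. □

**Remark** The vector $w$ can be found in finitely many steps. Apart from the bounds $0\le w\le z\le v$, the construction of $\pi_M$ and $\pi^*$ and the lower estimates of their rewards used only the conclusions of Lemmas 4.2 and 4.3. Hence $z$ is the largest vector between $0$ and $v$ which satisfies Lemma 4.3(i). Given $z$, the vector $w$ is the largest one between $0$ and $z$ which satisfies Lemmas 4.2 and 4.3(ii). Once the moves and gates are fixed, these conditions are linear inequalities; in particular (4.1) bounds $w$ by the minimal gain vector of a finite MDP. So finitely many linear programs determine $z$ and $w$. We make no claim about efficiency, or about the speed of convergence in Theorem 3.1.

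**Remark** Gates cannot be omitted from Lemma 4.3(ii). Add to Example 4.1 a state $0$ with reward $1/2$, which passes to state $1$ with an arbitrary probability and otherwise stays. On arrival at state $1$ at time $t$, use $\pi_M$ with $M=t^{2/3}$. This policy is tight at $0$ and guarantees $1/2$, so $w_0=1/2$. Since $w_1=1/4$, only the loop at $0$ secures $w$ there, and this loop is not full.

As a numerical example we take the Toymaker's problem of [11]. Its rewards depend on the next state. It fits our model after we rescale the rewards, record the last transition in the state and pay each reward one stage later. We report values in the original units. Table 1 gives the effective ranges of the transition probabilities.

Table 1 The Toymaker's problem

| $i$ | $a$ | probability of moving to state 1 | $r(i,a,1)$ | $r(i,a,2)$ |
|---|---|---|---|---|
| 1 | 1 | $[0.3,0.5]$ | 9 | 3 |
| 1 | 2 | $[0.5,0.7]$ | 4 | 4 |
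| 2 | 1 | $[0.3,0.4]$ | 3 | −7 |
| 2 | 2 | $[0.6,0.7]$ | 1 | −19 |

Put $\Delta_h(i,a,q)=\sum_jq_j\big(r(i,a,j)+h_j\big)-h_i$. The extreme values over $q$ are as follows.

| | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $\min_q\Delta_h$, $h=(0,-10)$ | $-2.2$ | $-1$ | $-1$ | $-1$ |
| $\max_q\Delta_h$, $h=(0,-55/6)$ | $17/12$ | $5/4$ | $2/3$ | $17/12$ |
| $\max_q\Delta_h$, $h=(0,-9)$ | $1.5$ | $1.3$ | $0.6$ | $1.3$ |

The first two rows give $v\equiv-1$ and $u\equiv17/12$, with $f_0=(2,2)$ and $f_1=(1,2)$. The policy selected in [11] is $f_0$, whose interval is $[-1,1.3]$. It is dominated by the policy of Corollary 4.1, which attains the greatest interval

$$[-1,\ 17/12].$$

No time-homogeneous policy with finitely many memory states attains this interval. Indeed, suppose that such a policy has lower end $-1$. Consider the chain of states and memory states under the scenario which gives state $1$ the least probability. By the first row, no reachable recurrent class of this chain uses action $1$ at state $1$. All transition probabilities in Table 1 are at least $0.3$. So under every scenario these classes are closed and are entered in bounded expected time. By the third row, the upper end is then at most $1.3$. Thus, even under Assumption A, optimality among all policies can require unbounded memory.
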